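# Deciding which Datalog Clauses can be Refined Ideally under Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal refinement operator must return, for each clause, a finite set of proper specializations that leads to all other proper specializations. We call such a set a basis. We consider function-free languages given by types, keys, Object Identity on some of the types, and modes whose output arguments need not be new variables. We prove that it is decidable in exponential time whether a clause of such a language has a basis, and that a basis can be computed if there is one. Consequently, a single algorithm is an ideal operator for every such language that has an ideal operator. The main tool is a sparse incomparability lemma that respects keys. For languages without Object Identity and mode restrictions we also treat foreign keys: the problem stays decidable with one key per predicate, and is undecidable with two keys per predicate if one may contain the other.

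## 1 INTRODUCTION

Many Inductive Logic Programming (ILP) algorithms search a space of clauses from general to specific, using a downward refinement operator. Such an operator is *ideal* if it is:

1. locally finite: the refinements of a clause form a finite, computable set;
2. proper: each refinement is strictly more specific than the clause;
3. complete: each strictly more specific clause is reached, up to equivalence, in finitely many steps.

Van der Laag and Nienhuys-Cheng [13] showed that ideal operators do not exist under θ-subsumption in general. They do exist under Object Identity (OI) [9] and for the tree-shaped concepts of the description logic EL [15]. Nijssen and Kok [19] showed that primary keys can replace part of Object Identity: ideal refinement is possible if every variable without OI is determined through a key. They asked how other constraints, such as foreign keys, relate to refinement.

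These results give sufficient conditions on a whole language. They do not say what keys achieve once a variable is neither under OI nor determined by a key, as happens whenever a one-to-many relation is followed without OI. In such languages some clauses have a finite complete set of proper refinements, or *basis*, and others do not. We determine which clauses have one. For the languages of Section 2 we prove the following.

- Every minimal proper specialization of a reduced clause is obtained, up to equivalence, by a substitution or by adding one tree of atoms (Theorem 1).
- A reduced clause has a basis iff one explicit constraint problem is solvable and the minimal trees that specialize it have bounded size (Theorem 2). This can be decided in exponential time, and a basis can then be computed (Theorem 3).
- Without OI and mode restrictions, the existence of a basis stays decidable under foreign keys, cyclic or not, if each predicate has one key (Theorem 4). It is undecidable if a predicate may have two nested keys (Theorem 5).

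The closest earlier work concerns homomorphism dualities. Without keys, modes, OI, constants and head variables, a clause has a basis iff its body has *finite duality*. For that case Nešetřil and Tardif [18] showed that trees account for all gaps in the homomorphism order. Larose, Loten and Tardif [14] showed that finite duality is decidable, and in fact NP-complete; see also [1]. These results have been applied to the fitting and specialization of conjunctive queries without constraints [3, 5]. Dualities under tuple-generating dependencies are studied in [4], but such dependencies cannot express keys. Finite sets of *generalizations* are studied in [2] and, for tree queries with functional roles, in [11]. We know of no earlier decision procedure for specializations under keys.

The theory without keys relies on the sparse incomparability lemma [10, 17], which removes the short cycles of an unsolvable constraint problem. Its usual proof attaches many similar atoms to one variable, which a key may forbid. Our main technical step is a version of this lemma that preserves keys.

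Section 2 defines the problem. Section 3 proves the characterization and gives the algorithm. Section 4 applies them to refinement operators and to foreign keys. Section 5 concludes.

## 2 PREREQUISITES AND PROBLEM DESCRIPTION

**Definition** A *bias* $\mathcal B$ consists of finitely many types, some of which are *OI types*; finitely many typed constants; a head atom; and finitely many predicates with typed argument positions. Each predicate has a set of *keys*, which are nonempty sets of positions. It also has a set of *modes*, each of which assigns $+$, $-$ or $\#$ to every position.

As in [19] the head is fixed, and we identify a clause with its body, a finite set of well-typed atoms. Constants and head variables are *rigid*. By $terms(C)$ we denote the terms in $C$ or in the head, and by $|C|$ the number of atoms.

**Definition** A clause belongs to the language $\mathcal L(\mathcal B)$ iff:

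- it *satisfies the keys*: no two different atoms of one predicate agree on a key;
- it is *linked*: its atoms can be ordered so that each has a mode for which the $\#$ positions hold constants, and the $+$ positions hold rigid terms or variables of earlier atoms.

A $-$ position may hold any term. The languages in Section 3 of [19] arise, up to the treatment of head variables, by taking one mode per key, with $+$ on the OI-free positions of that key and $-$ elsewhere. We call a bias *flat* if it has no OI types and each predicate has the mode $(-,\ldots,-)$.

**Definition** A *homomorphism* from $C$ to $D$ is a type-preserving substitution $\theta$ with $C\theta\subseteq D$ that fixes rigid terms and is injective on the OI-typed members of $terms(C)$. If one exists, we write $C\preceq D$. We write $\sim$ for equivalence and $\prec$ for the strict order.

This is weak OI-subsumption. Without OI types it is θ-subsumption. Unions and homomorphic images of linked clauses are linked, so $C\theta\in\mathcal L(\mathcal B)$ whenever $C,D\in\mathcal L(\mathcal B)$.

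A clause is *reduced* if each of its homomorphisms to itself permutes its terms. Every clause of the language is equivalent to a reduced one: take an image within itself that has fewest terms.

**Definition** A *basis* of $C$ is a finite set $F\subseteq\mathcal L(\mathcal B)$ such that, for all $E\in\mathcal L(\mathcal B)$, we have $C\prec E$ iff $D\preceq E$ for some $D\in F$. A *cover* of $C$ is a clause $D\succ C$ of the language with no clause of the language strictly in between.

We use two running examples, both with a flat bias and without head variables. In the first, $l(N,L)$ says that node $N$ has label $L$, $m(N)$ says that $N$ is marked, and $a,b$ are label constants. Let
$$C_1=\{l(X,a),\,m(X),\,l(Y,b)\}.$$
Without keys, $C_1$ is properly specialized by adding any zigzag
$$l(N_1,a),\,l(N_1,L_1),\,l(N_2,L_1),\,l(N_2,L_2),\ldots,l(N_n,L_{n-1}),\,l(N_n,b),$$
but not by adding a proper part of one. We will see that it therefore has no basis. If $l$ has the key $\{1\}$, the clause $C_1\cup\{m(Y)\}$ alone is a basis, although no key determines the nodes.

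In the second example, $f$ is a binary predicate on a single type, with key $\{1\}$, and
$$C_2=\{f(X,Y),\,f(Y,X)\}.$$
Adding an odd cycle is a proper specialization, but adding a path is not. This clause has no basis in spite of the key.

## 3 FINITE REFINEMENT USING TREES

Fix a reduced clause $C\in\mathcal L(\mathcal B)$ and let $V=terms(C)$. For each OI type choose as many *spare* variables outside $V$ as the largest arity. The members of $V$, the constants and the spare variables are the *fixed terms*. Variables outside $V$ whose type is not OI are *new*.

**Definition** An *instance* is a possibly infinite set $E$ of well-typed atoms outside $C$, built from fixed terms and new variables.

- A *solution* of $E$ is a map $s$ from its new variables to $V$ with $Es\subseteq C$.
- A *morphism* from $E$ to an instance $E'$ is a type-preserving map $\pi$ from new variables to new variables with $E\pi\subseteq E'$.
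- A finite instance is *linked* if its atoms can be ordered so that each has a mode with constants at the $\#$ positions, and with constants, members of $V$ or new variables of earlier atoms at the $+$ positions.
- An *obstruction* is a finite linked instance $E$ without a solution such that $C\cup E$ satisfies the keys. It is *minimal* if no proper subset is an obstruction.
- An atom is *dead* if no atom of $C$ with the same predicate agrees with it wherever it has a fixed term.

An instance with a dead atom has no solution. A morphism from an obstruction $E$ to an obstruction $E'$ shows that $C\cup E\preceq C\cup E'$.

The *graph* of an instance has the atoms and the new variables as nodes, and one edge for each occurrence of a new variable in an atom. The words *tree*, *forest* and *girth* refer to this multigraph; two parallel edges form a cycle of length two. Fixed terms are not nodes, so a tree may touch $C$ in many places. The components of a linked instance are linked, so minimal obstructions are connected.

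**Lemma 1** *Let $D\in\mathcal L(\mathcal B)$ and $C\prec D$.*

- *(a) If $E$ is an obstruction, then $C\cup E\in\mathcal L(\mathcal B)$ and $C\prec C\cup E$.*
- *(b) Either $C\prec C\theta\preceq D$ for a homomorphism $\theta$, or $C\cup E\preceq D$ for a minimal obstruction $E$.*
- *(c) If $E$ is an obstruction and $D\preceq C\cup E$, then $E$ contains an obstruction with at most $|D|$ atoms.*

*Hence $C$ has a basis iff its minimal obstructions have bounded size.*

**Proof** (a) Membership in the language is immediate. Suppose there is a homomorphism from $C\cup E$ to $C$. As $C$ is reduced, we may assume that it is the identity on $V$. By injectivity on OI terms, $E$ contains no spare variable. The homomorphism is then a solution of $E$, a contradiction.

(b) Let $\theta$ be a homomorphism from $C$ to $D$, and suppose $C\theta\preceq C$. As $C$ is reduced, $\theta$ only renames non-rigid variables, so we may assume $C\subseteq D$. List $D\setminus C$ as in a linking order of $D$.

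If some atom has an OI variable outside $V$, cut the list after the first such atom and rename these variables to spare variables. The last atom is then dead. Otherwise keep the whole list, which has no solution because $D\not\preceq C$. In both cases we have an obstruction, and it contains a minimal one.

(c) Let $D'$ be the image of $D$ in $C\cup E$. Then $C\cup D'\in\mathcal L(\mathcal B)$ and $C\prec C\cup D'$. Apply the cutting argument of (b) to $C\cup D'$. No renaming is needed, and the result lies in $D'\cap E$.

Up to renaming there are finitely many clauses of each size. So (a) and (b) give a basis if the minimal obstructions are bounded, while (a) and (c) give the converse. ∎

The zigzags for $C_1$ and the odd cycles for $C_2$ are minimal obstructions. With the key on $l$, the only minimal obstructions for $C_1$ are $\{m(Y)\}$ and $\{l(N,b),m(N)\}$. This confirms the claims of Section 2.

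In an instance without short cycles, keys become a local condition.

**Definition** An occurrence of a new variable at position $i$ of a $p$-atom is *tied* if $p$ has a key $K\ni i$ whose other positions hold fixed terms. The tuple of $p$, $K$, $i$ and these fixed terms is a *slot* of the occurrence. An instance is *locally keyed* if every key of every atom holds a new variable, and no two occurrences of one variable share a slot.

For example, let $e$ have key $\{1,2\}$. The new variable $N$ is tied in $e(a,N,L)$. It is not tied in $e(M,N,L)$ if $M$ is new as well. We need two observations.

- **(K1)** If $C\cup E$ satisfies the keys and $E$ has no dead atom, then $E$ is locally keyed. An atom that is not dead and has only fixed terms in some key would clash with an atom of $C$. Two occurrences with a common slot would give a clash within $E$.
- **(K2)** If $E$ is locally keyed and has girth above four, then $C\cup E$ satisfies the keys. Two atoms that clash on a key would both have a new variable in that key. By the girth they have exactly one such occurrence each, and these occurrences share a slot.

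**Definition** A morphism $\pi$ from $U$ to $E$ is an *unfolding* if, for each new variable $y$ of $U$, every occurrence of $\pi(y)$ has a preimage among the occurrences of $y$, and every tied occurrence has exactly one.

The universal cover of the graph of $E$, taken for each component, defines a forest that is an unfolding of $E$. We call it the *universal cover of $E$*.

**Lemma 2** *Let $E$ be finite, linked and locally keyed, and let $U$ be an unfolding of $E$ of girth above four. Then $C\cup U$ satisfies the keys, and each finite subset of $U$ lies in a finite linked subset. If $U$ has no solution, it contains an obstruction.*

**Proof** Morphisms preserve slots, so $U$ is locally keyed and (K2) applies.

Each atom $A\in U$ lies in a finite linked subset, by induction on the place of $A\pi$ in a linking order of $E$. Indeed, if $y$ is a new variable at a $+$ position of $A$, then $\pi(y)$ occurs in an earlier atom of $E$, and this occurrence has a preimage at $y$. Unions of linked sets are linked.

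Since $V$ is finite, compactness shows that if $U$ has no solution, then some finite subset has none. ∎

**Lemma 3** *Every obstruction $E$ with a dead atom receives a morphism from an obstruction that is a forest.*

**Proof** Let $A$ be the first dead atom in a linking order, and let $E_0$ consist of the earlier atoms. By (K1), $E_0$ is locally keyed. Obtain $A'$ from $A$ by giving each occurrence of a new variable $x$ a variable $y$ of its own. If $x$ occurs in $E_0$, attach a separate copy of the universal cover of its component in $E_0$, with $y$ as a preimage of $x$.

These copies form an unfolding of $E_0$. By Lemma 2 it has a finite linked subset $U_0$ in which all the attachment variables occur. Then $U_0\cup\{A'\}$ is a linked forest with a dead atom and a morphism to $E$. A clash of $A'$ with an atom of $C\cup U_0$ would map to a clash of $A$ with an atom of $C\cup E_0$, so the keys hold. ∎

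We now come to the main step, which is to remove short cycles without creating solutions or violating keys. We state it first for graphs.

**Definition** A *marked graph* $G$ is a finite multigraph without loops in which each edge is marked at one or both of its ends.

A *lift* of $G$ is a finite multigraph with an incidence-preserving map to $G$, such that a node over $v$ meets exactly one edge over $e$ whenever $e$ is marked at $v$.

An *$m$-system* on $G$ consists of a set $D_v$ of at most $m$ values for each node $v$, and a relation between $D_v$ and $D_w$ for each edge $vw$. If the edge is marked at $v$, each value of $D_v$ must be related to at most one value of $D_w$. A *solution* on $G$, or on a lift, gives each node over $v$ a value in $D_v$ so that all edges join related values.

**Lemma 4** *For every marked graph $G$ and all $m,g\geq1$ there is a lift $G'$ of girth above $g$ such that every $m$-system with a solution on $G'$ has a solution on $G$.*

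**Proof** We use induction on the number of nodes; the empty graph is trivial. Regard an edge marked at $v$ as an arc leaving $v$. Let $Z$ be a strongly connected component that no arc leaves, and let $H=G-Z$. Edges between $H$ and $Z$ are marked only at their end in $H$.

On a strongly connected graph, a solution is determined by its value at one node. Such a graph therefore has at most $m$ solutions.

*Lifting $Z$.* Choose a prime $q>m$ and a reference direction for each edge of $Z$. Let $\Lambda$ be the vector space over $\mathbb Z_q$ that has the edges of $Z$ as unit vectors. Form the graph on the pairs $(v,a)$, $a\in\Lambda$, in which an edge $e$ from $v$ to $w$ joins $(v,a)$ to $(w,a+e)$. Let $Y$ be one of its components, marked as $Z$ is. It is a covering graph of $Z$.

Each arc of $Z$ lies on a closed directed walk, and $q$ rounds of that walk lift to a closed walk. So $Y$ is strongly connected and has at most $m$ solutions. The translations that preserve $Y$ form a $q$-group, which permutes these solutions. Its orbits have sizes that are powers of $q>m$, so it fixes every solution. It also acts transitively on the nodes of $Y$ over any node of $Z$. Every solution on $Y$ is therefore the pull-back of a solution on $Z$.

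A cycle of $Y$ projects to a closed walk without backtracking, which contains a cycle of $Z$. The walk is longer than that cycle, since going once around a cycle changes $a$. Hence the girth increases unless it is infinite. Repeating the construction gives a covering graph $Z'$ of $Z$, of girth above $g$, all of whose solutions are pull-backs of solutions on $Z$.

*Attaching $H$.* This step follows Tutte's construction of graphs with large chromatic number [7]. Let $H'$ be the lift of $H$ given by induction. A *loose end* is a pair $(v',e)$, where $v'$ is a node of $H'$ over $v$ and $e$ joins $v$ to $Z$. Let $d$ be the number of loose ends.

Take a finite $d$-uniform hypergraph whose incidence graph has girth above $g$, and in which every colouring of the vertices with $m$ colours has a monochromatic hyperedge. For $d\geq2$ it exists by a theorem of Erdős and Hajnal [8]. For $d\leq1$ take one vertex and one hyperedge of size $d$.

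Build $G'$ from a copy of $Z'$ for each vertex and a copy of $H'$ for each hyperedge. Match the loose ends of each copy of $H'$ with the vertices of its hyperedge. For each loose end $(v',e)$, join $v'$ to a node over the other end of $e$ in the matched copy of $Z'$. The result is a lift of $G$. A cycle that does not lie within one copy gives a closed trail in the incidence graph of the hypergraph. So $G'$ has girth above $g$.

*Solutions.* Take a solution on $G'$. Colour each vertex of the hypergraph with the solution on $Z$ that its copy of $Z'$ carries. There are at most $m$ colours, so on some hyperedge all vertices have the same colour $s$.

For each node $v$ of $H$, restrict $D_v$ to the values that are compatible with $s$ along all edges from $v$ to $Z$. The copy of $H'$ at that hyperedge carries a solution of this restricted $m$-system. By induction the restricted system has a solution on $H$. Together with $s$ this is a solution on $G$. ∎

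**Lemma 5** (sparse incomparability under keys) *Let $E$ be a finite, linked, locally keyed instance without a solution. For every $g$ there is an obstruction of girth above $g$ with a morphism to $E$.*

**Proof** Assume $g\geq4$. Mark each edge of the graph of $E$ at its atom, and also at its variable if the occurrence is tied. The values of a variable are the members of $V$. The values of an atom $A$ are the atoms of $C$ with the same predicate that agree with the fixed terms of $A$. An occurrence at position $i$ relates each such atom to its $i$-th term.

Because $C$ satisfies the keys, this is an $m$-system for $m=|V|+|C|+1$. It has no solution. Lemma 4 gives a lift of girth above $g$ without a solution.

A node over an atom $A$ has exactly one edge over each occurrence in $A$. So the lift can be read as an instance with a morphism to $E$. By the girth, two nodes can describe the same atom only if they have degree at most one, and we merge such nodes. Wherever a variable lacks a preimage of some occurrence, attach the branch of the universal cover that begins with that occurrence. This adds no cycles and yields an unfolding of $E$ without a solution. Now apply Lemma 2. ∎

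**Theorem 1** *Let $C\in\mathcal L(\mathcal B)$ be reduced. Every cover of $C$ is equivalent to a clause $C\theta$, or to a clause $C\cup T$ where $T$ is a minimal obstruction and a tree.*

**Proof** Let $D$ be a cover that is not of the first kind. By Lemma 1, $D\sim C\cup E$ for an obstruction $E$. It suffices to find a forest obstruction with a morphism to $E$. A minimal obstruction $T$ inside it is then a tree with $C\prec C\cup T\preceq D$.

If $E$ has a dead atom, use Lemma 3. Otherwise (K1) and Lemma 5 give an obstruction $E'$ of girth above $2|D|$ with a morphism to $E$. Since $C\prec C\cup E'\preceq D$, we have $D\sim C\cup E'$. By Lemma 1(c), $E'$ contains an obstruction with at most $|D|$ atoms. This is too small to contain a cycle. ∎

Counting trees does not decide whether there is a basis: $C_2$ has no tree obstruction, and no basis. We also need to know whether trees account for all proper specializations. For this we adapt the power structure of Feder and Vardi [10].

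**Definition** For each set $S\subseteq V$ of at least two terms of one non-OI type, take a new variable $x_S$ of that type. Put $x_{\{t\}}=t$. For a set $R$ of $p$-atoms of $C$, the *column* $R_i$ is the set of terms at position $i$. If $|R|\geq2$ and all OI columns are singletons, let
$$A_R=p(x_{R_1},\ldots,x_{R_n}).$$
The *power instance* $P$ is the union of all linked sets of such atoms.

An instance is *consistent* if there are nonempty sets $S(x)\subseteq V$ for its new variables, and nonempty sets $R(A)$ of $p$-atoms of $C$ for its atoms $A=p(t_1,\ldots,t_n)$, such that $R(A)_i=S(t_i)$ for all $i$. Here $S(t)=\{t\}$ for fixed $t$.

For $C_1$ we get $P=\{l(x_{\{X,Y\}},x_{\{a,b\}})\}$, which has a solution. For $C_2$ we get $P=\{f(x_{\{X,Y\}},x_{\{X,Y\}})\}$, which has none. In general $P$ need not satisfy the keys. It is locally keyed, however, which is enough for Lemma 5.

**Lemma 6**

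- *(a) $P$ is finite, linked and locally keyed.*
- *(b) Every finite forest with a morphism to $P$ has a solution.*
- *(c) If $P$ has a solution, then so does every finite, linked, consistent instance.*

**Proof** (a) The first two properties hold by definition. If a key of $A_R$ held only fixed terms, the atoms of $R$ would clash in $C$.

Suppose that occurrences of $x_S$ in $A_R$ and $A_{R'}$ share a slot, with position $i$. For each $t\in S$, at most one atom of $C$ has the predicate and fixed terms of this slot and has $t$ at position $i$. Both $R$ and $R'$ consist of exactly these atoms. So the two occurrences coincide.

(b) Traverse each tree from a root, giving each variable over $x_S$ a value in $S$. When we reach an atom over $A_R$, at most one of its new variables has a value, and this value lies in the corresponding column of $R$. Choose an atom of $R$ with that value, and use it to assign the other variables.

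(c) The substitution $x\mapsto x_{S(x)}$ sends each atom $A$ into $C$ or to $A_{R(A)}$. The images outside $C$ form a linked set, so they lie in $P$. Compose the substitution with a solution of $P$. ∎

**Theorem 2** *A reduced clause $C\in\mathcal L(\mathcal B)$ has a basis iff*

1. *its power instance has a solution, and*
2. *its minimal obstructions that are trees have bounded size.*

*In that case a basis consists, up to renaming, of the clauses $C\theta\succ C$ in $\mathcal L(\mathcal B)$ and the clauses $C\cup T$ for these trees $T$.*

**Proof** *Necessity.* By Lemma 1, all minimal obstructions have at most $n$ atoms for some $n$. This gives condition 2. Suppose that $P$ has no solution. By Lemmas 6(a) and 5, an obstruction of girth above $2n$ has a morphism to $P$. A minimal obstruction inside it is a tree, which contradicts Lemma 6(b).

*Sufficiency.* By Lemma 1 it suffices to show that each obstruction $E$ receives a morphism from a forest obstruction. If $E$ has a dead atom, this is Lemma 3. Otherwise $E$ is locally keyed. Let $U$ be its universal cover.

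Suppose that $U$ has a solution $s$. Let $S(x)$ be the set of values of $s$ on the preimages of $x$, and let $R(A)$ be the set of images under $s$ of the preimages of $A$. Every occurrence of $x$ lifts to every preimage of $x$, so these sets show that $E$ is consistent. By Lemma 6(c), $E$ has a solution, a contradiction. Thus $U$ has no solution, and by Lemma 2 it contains an obstruction. ∎

Neither condition can be omitted. The clause $C_2$ violates only the first, and $C_1$ without its key violates only the second.

**Theorem 3** *Given $\mathcal B$ and $C\in\mathcal L(\mathcal B)$, one can decide in exponential time whether $C$ has a basis. If it has one, a basis can be computed.*

**Proof** We reduce $C$ by exhaustive search and test the conditions of Theorem 2.

*Condition 1.* The instance $P$ has exponential size and is found by adding atoms as long as their modes allow. Consistency of an instance is tested in polynomial time by deleting unsupported values and atoms until nothing changes.

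We use a standard self-reduction (compare [6]). Replace the variables of $P$ one at a time by terms of $V$, dropping atoms that fall into $C$. At each step choose a term that leaves the instance consistent. If this process finishes, it has found a solution. Conversely, suppose that $P$ has a solution. Every intermediate instance is linked and consistent, so it has a solution by Lemma 6(c). Hence the next step is always possible.

*Trees can be checked locally.* Call a mode *legal* for an atom if the atom has constants at its $\#$ positions and no spare variable at its $+$ positions. A finite forest is linked iff legal modes can be chosen so that every new variable has an occurrence at a $-$ position. Necessity is clear. For sufficiency, choose one such occurrence for each variable, and let an atom depend on the atoms chosen for its $+$ variables. A chain of dependencies alternates between $+$ and $-$ edges. It never backtracks, so in a forest it cannot close up.

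A minimal obstruction $T$ has at most one dead atom, since a linking order can be cut after the first. If $T$ is a tree, each new variable $x$ has degree at most $|V|+1$. To see this, take for each value in $V$ a branch at $x$ that has no solution with this value for $x$. Add one branch in which $x$ occurs at a $-$ position. The union of these branches is an obstruction, so it equals $T$.

For a tree with at most one dead atom, the keys hold iff no atom clashes with $C$ and no two occurrences of a variable share a slot. This follows as in (K1) and (K2): two atoms that clash on a key holding only fixed terms would both be dead.

*Condition 2.* A *probe* is a tree obstruction $T$ with at most one dead atom and with variable degrees at most $|V|+1$, together with two atoms $A,A'$ that belong to every obstruction inside $T$. A minimal tree obstruction with any two of its atoms is a probe. Conversely, a probe contains a minimal obstruction, which is connected and so contains the path from $A$ to $A'$. As degrees are bounded, condition 2 holds iff the distance from $A$ to $A'$ is bounded over all probes.

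An atom $A$ belongs to every obstruction inside $T$ iff the largest linked subset of $T\setminus\{A\}$ has a solution. Equivalently, some solvable set $X\subseteq T\setminus\{A\}$ is *saturated*: it contains every atom of $T\setminus\{A\}$ that has a legal mode whose new $+$ variables all occur in $X$.

Root a probe at $A$ and label its atoms with their predicates and fixed terms. A nondeterministic tree automaton recognizes the probes by guessing:

- a mode for each atom;
- for each variable, the exact set of its values that extend to a solution of the subtree below it;
- saturated sets for $A$ and for $A'$, each with a solution;
- for each node, whether its subtree contains $A'$, and whether it contains a dead atom.

Each requirement involves only one node and its neighbours. This includes the requirement that sibling leaves are different atoms, and the requirement at the root that $T$ has no solution. Labels have polynomial length and degrees are polynomial, so the automaton has exponential size.

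Remove the states that occur in no accepting run. The distance from $A$ to $A'$ is unbounded iff a state announcing $A'$ in its subtree can repeat along a branch. This is tested in time polynomial in the automaton. If no such state can repeat, the number of states bounds the diameter of all minimal tree obstructions. We can then list them and output the basis of Theorem 2. ∎

The time bound applies to the decision only. We claim no such bound for writing out the basis.

## 4 APPLICATIONS TO REFINEMENT OPERATORS AND FOREIGN KEYS

We first return from single clauses to operators. Let $\rho(C)$ consist of the basis computed by Theorem 3 and, up to renaming, all clauses $D\succ C$ of the language with $|D|\leq|C|$.

**Corollary 1** *The language $\mathcal L(\mathcal B)$ has an ideal operator iff all its clauses have a basis. In that case $\rho$ is ideal.*

**Proof** The refinements of $C$ under any ideal operator form a basis. Conversely, if all bases exist, then $\rho$ is locally finite and proper. Given $E\succ C$, repeatedly choose a basis element that subsumes $E$. If we never reach a clause equivalent to $E$, we obtain infinitely many inequivalent clauses. One of them has at least $|E|$ atoms, and $\rho$ refines it to $E$ in one step. ∎

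The existence result of [19] is the simplest case. There, each mode has a key whose positions are all $+$ or OI. The first atom of an obstruction then has only fixed terms in that key, so it is dead. All minimal obstructions are thus single atoms.

In general, a composite key helps only when fixed terms can fill all but one of its positions. For flat languages without rigid terms, this has the following consequence.

**Corollary 2** *Let $\mathcal B$ be flat, without constants and head variables. Deleting all keys with more than one position does not change whether a clause $C\in\mathcal L(\mathcal B)$ has a basis.*

**Proof** We may assume that $C$ is reduced. In either language, $C$ has a basis iff there is an $n$ such that every clause $E\not\preceq C$ has a subset $E_0\not\preceq C$ with at most $n$ atoms. For necessity, map a basis element into the disjoint union of $C$ and $E$. For sufficiency, given $E\succ C$, add $E_0$ to the image of $C$ in $E$.

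A bound $n$ for the larger language holds for $\mathcal L(\mathcal B)$. Conversely, let $n$ be a bound for $\mathcal L(\mathcal B)$, and let $E\not\preceq C$ satisfy the one-position keys. Renamed apart from $C$, it is a locally keyed instance for $\mathcal B$ without fixed terms. Lemma 5 gives a clause $E'\not\preceq C$ in $\mathcal L(\mathcal B)$ with a morphism to $E$. Take for $E_0$ the image of the small subset of $E'$. ∎

Without keys, the criterion in this proof is finite duality. By [14], the problem of Theorem 3 is therefore NP-hard.

We now turn to foreign keys, for flat biases only.

**Definition** A *foreign key* $p[I]\subseteq q[K]$ matches a list $I$ of distinct positions of $p$ with the positions of a key $K$ of $q$, respecting types. It requires each $p$-atom to *refer* to a $q$-atom with the same terms at the matched positions. Let $\Sigma$ be a finite set of foreign keys. We write $C\preceq_\Sigma D$ if every answer to $D$ is an answer to $C$ in every database, finite or not, that satisfies the keys and $\Sigma$. A *$\Sigma$-basis* is a basis for this order on $\mathcal L(\mathcal B)$. A clause is *closed* if it satisfies $\Sigma$ as a database.

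Suppose that each predicate has one key. The *chase* $ch(D)$ is the least superset of $D$ with the following property. If one of its atoms refers to key values $\bar t$ of $q$ for which $D$ has no atom, then it contains the $q$-atom with $\bar t$ on the key and a variable named $f_{q,j}(\bar t)$ at each other position $j$. The chase may be infinite. It satisfies the keys and $\Sigma$, and $C\preceq_\Sigma D$ iff $C$ has a homomorphism to $ch(D)$.

We use two published results for this setting.

- Containment of conjunctive queries under inclusion dependencies, and hence $\preceq_\Sigma$, is decidable [12].
- If a conjunctive query fails in some extension of a finite database that satisfies the keys and $\Sigma$, then it fails in a finite such extension [21].

**Theorem 4** *Let $\mathcal B$ be flat, with one key per predicate, and let $\Sigma$ be a finite set of foreign keys. A clause $C\in\mathcal L(\mathcal B)$ has a $\Sigma$-basis iff it is $\Sigma$-equivalent to a closed clause $M\in\mathcal L(\mathcal B)$ that has a basis. This is decidable, and a $\Sigma$-basis can be computed if there is one.*

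**Proof** *A closed equivalent is necessary.* Let $F$ be a $\Sigma$-basis. Each $D\in F$ fails in $ch(C)$. By [21], it fails in a finite extension of $C$ that satisfies the constraints. If $F$ is empty, obtain one such extension from a query on an unused predicate.

Take the direct product of these databases and of the database with one element per type and one atom per predicate. Identify each constant and each term $t$ of $C$ with the tuple $(t,\ldots,t,type(t))$, and regard the other elements as variables. Products preserve keys and foreign keys, so we obtain a closed clause $M\supseteq C$ in $\mathcal L(\mathcal B)$. No $D\in F$ maps to $M$. Hence $M\sim_\Sigma C$.

*A closed clause has a $\Sigma$-basis iff it has a basis.* For closed $M$ we have $D\preceq_\Sigma M$ iff $D\preceq M$. If $M\prec_\Sigma E$, add to $E$ the image of $M$ in $ch(E)$. This gives a clause $E'\sim_\Sigma E$ with $M\prec E'$. So every basis of $M$ is a $\Sigma$-basis.

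Conversely, let the clauses of a $\Sigma$-basis have at most $n$ atoms, and let $M\prec E$. Some member $D$ of the $\Sigma$-basis maps into $ch(E)$. Each atom of its image is reached from an atom of $E$ by a chain of references through added atoms. Let $E_0$ consist of these at most $n$ atoms of $E$. The chains also lie in $ch(E_0)$, so $D\preceq_\Sigma E_0$, and hence $E_0\not\preceq M$. The union of $E_0$ with the image of $M$ in $E$ is a proper specialization of $M$ inside $E$, with at most $n+|M|$ atoms. So $M$ has a basis.

*Finding $M$.* The *closure* of an atom of $ch(C)$ consists of the atoms reached from it by references. If $M$ exists, its image in $ch(C)$ is finite and closed, and contains an image of $C$. The union of the closures of these at most $|C|$ atoms is again a closed equivalent of $C$. It thus suffices to compute a bound on the size of a finite closure. We can then try all clauses $M$ up to the resulting size, using [12], and apply Theorem 3.

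The *pattern* of an atom is obtained by replacing its added variables by $*$. The pattern of an atom determines the patterns of the atoms to which it refers. Let $N$ be the number of pairs of a pattern and a position. Along a chain of references from an atom $A$, every term is built from terms of $A$ and $C$ by the symbols $f_{q,j}$.

Suppose a term needs more than $N$ nested applications. Then some pair of a pattern and a position recurs along the chain, with the later term built from the earlier one by at least one application. Repeating this part of the chain produces ever larger terms. A finite closure therefore needs at most $N$ nested applications, which gives the bound. ∎

**Theorem 5** *For flat biases with foreign keys and at most two keys per predicate, one of which may contain the other, it is undecidable whether a given clause has a $\Sigma$-basis.*

**Proof** It is undecidable whether a finitely presented group $H$ is trivial [20]. Present the free product $G=H*H$ with a generating set closed under inverses, and with relators of length at least two that include all words $aa^{-1}$.

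Use one type, no constants and one head variable $X$. The predicates are:

- a unary predicate $d$, with key $\{1\}$;
- a binary predicate $e_a$ for each generator $a$, with keys $\{1\}$ and $\{1,2\}$;
- an $n$-ary predicate $r_w$ for each relator $w=a_1\cdots a_n$, with key $\{1\}$.

The foreign keys are
$$d[1]\subseteq e_a[1],\quad e_a[1]\subseteq d[1],\quad e_a[2]\subseteq d[1],\quad d[1]\subseteq r_w[1],\quad r_w[i,i+1]\subseteq e_{a_i}[1,2],$$
with indices read cyclically. Their models are exactly the sets with a right action of $G$. An $r_w$-atom abbreviates a cycle of edges that reads $w$, so a clause describes a graph labelled by generators. Let $C=\{d(X)\}$.

If $H$ is trivial, then $C$ implies every clause, and the empty set is a $\Sigma$-basis.

Otherwise let $g=h_1h_2$, where $h_1,h_2$ are nontrivial elements of the two factors. Let $E_n$ be a cycle through $X$ that reads $g^n$. As $g$ has infinite order, $C\prec_\Sigma E_n$. A $\Sigma$-basis would contain a clause $D\succ_\Sigma C$ with $D\preceq_\Sigma E_n$ for infinitely many $n$.

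This clause fails in the action of $G$ on itself, since that action maps to every point of every action. So some closed walk in $D$ reads an element $u\neq1$. But $D$ holds in the action on the cosets of $\langle g^n\rangle$. Hence $u$ is conjugate to a nontrivial power of $g^n$, whose cyclically reduced length in the free product is at least $2n$. This length is invariant under conjugation [16], so only finitely many $n$ are possible, a contradiction. ∎

## 5 CONCLUSIONS

We have characterized the clauses that have a finite complete set of proper refinements under keys, modes with unrestricted output arguments, and weak Object Identity. The characterization is effective, and it yields one operator that is ideal for each such language in which ideal refinement is possible. For flat biases with one key per predicate, foreign keys add a single requirement: the clause must be equivalent to a finite database that satisfies them. The test for keys is then applied to that database.

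Several questions remain open. The problem of Theorem 3 is NP-hard and lies in EXPTIME, and we have not determined its exact complexity. It would be useful to know whether the polynomial test of [14] for reduced clauses extends to keys. Our proofs do not cover functional dependencies other than keys, participation constraints, modes that force output variables to be new, or foreign keys combined with modes or Object Identity.
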